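# Uniqueness and exact penalization in generalized Nash problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The exact penalty method of Facchinei and Pang replaces a generalized Nash equilibrium problem (GNEP) by an unconstrained Nash game, whose equilibria may be infeasible however large the penalty parameters are. We ask for which games this cannot happen, and find that the answer is governed by uniqueness. Fix the matrices of a linear-quadratic game, with a nonsingular cost matrix, and let the linear cost terms and the (possibly equal or infinite) lower and upper bounds of the constraints vary. Then every solvable instance admits exact penalty parameters if and only if no instance has two solutions. In that case the penalized equilibria of any instance converge to a single point, which either is the solution or proves that there is none. For nonlinear player-convex problems we assume that a KKT point exists and that suitable perturbations of the costs and right-hand sides never produce two. Infeasible equilibria then leave every bounded set if Slater's condition holds at that point. Under a Lipschitz stability condition they disappear altogether above a sharp threshold.

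**Key words:** Generalized Nash equilibrium problem, Exact penalty function, Uniqueness, Least constraint violation.

## 1 Introduction

The object of this paper is the GNEP with $N$ players in which player $\nu$, given the strategies $x^{-\nu}$ of the rivals, solves

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le 0. \tag{1}$$

Here

- $x=(x^1,\dots,x^N)\in\mathbb R^n$, and $g=(g^1,\dots,g^N)$ collects all constraints, private and coupling;
- $\theta_\nu$ and the components of $g^\nu$ are continuously differentiable, and convex in $x^\nu$.

A point is *feasible* if $g(x)\le0$, and it is a *solution* if it solves all $N$ problems at once. Facchinei and Pang [11] associated with (1) the unconstrained game

$$\text{minimize}_{x^\nu}\ \theta_\nu(x)+\rho_\nu\|g^\nu(x)_+\|,\qquad \nu=1,\dots,N, \tag{2}$$

with $\rho_\nu>0$ and the Euclidean norm. We reserve the word *equilibrium* for (2), and call $\rho=(\rho_\nu)$ *exact* if the equilibria of (2) are precisely the solutions of (1).

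For a convex program with a multiplier $\lambda$, every $\rho>\|\lambda\|$ is exact. For a game, [11, Theorem 1] identifies an equilibrium as a solution only if it is already known to be feasible. The authors regarded this proviso as unavoidable, since some choices of the rivals may leave a player with no feasible strategy. They also argued that a method for GNEPs, unlike one for convex programs, cannot be expected either to solve the problem or to show that it has no solution.

Feasibility has since been derived from conditions on the constraints. These include a lower bound on the gradient of the violation [11], extended Mangasarian-Fromovitz conditions and their variants [8, 9, 14], and error bound, strong descent and Slater-type conditions [1]. Their common effect is that, at the infeasible points under consideration, some player can reduce the violation. They are silent about games with infeasible points at which nobody can do so, and very simple games have such points (Example 4).

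We ask instead *for which games the penalization behaves as it does in convex programming*. For problems without solutions we need the following notion.

**Definition 1.** A point $x$ is a *least-violation point* if, for every $\nu$, $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over the set of minimizers of $\|g^\nu(\cdot,x^{-\nu})_+\|$.

These points are among the generalized stationary points of [11], and the feasible ones are the solutions of (1). Reulke, Touati and El-Azouzi [18] relate them to limits of penalized equilibria for scalar strategies in compact sets. For a single player see [4].

Section 2 shows that uniqueness under perturbations, together with either Slater's condition or Lipschitz stability, can replace the conditions listed above. Section 3 contains the main result: for linear-quadratic families with a nonsingular cost matrix, exactness for all solvable instances is *equivalent* to uniqueness for all instances. Section 4 shows that in these families the method also detects unsolvable instances. It further shows that, for an arbitrary linear-quadratic instance, infeasible equilibria can persist in a bounded set only if there is an infeasible least-violation point.

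Several tools are borrowed. The description of uniqueness by principal minors is a version of classical results on P-matrices and adequate matrices [5, 13]. The matrix $Q$ of Section 3 was used in [6] to study merit functions for GNEPs. The proof of Theorem 1 adapts the stability argument for Tikhonov regularization in [7, 17], and Lemma 2 extends a convex hull property of least squares solutions [2]. For optimization problems the link between stability and exactness is well known [3], and local stability of GNEPs is studied in [20].

## 2 Exact penalty functions for uniquely solvable problems

Let $g$ have $m$ components, let $\circ$ denote the componentwise product, and set

$$L(x,\lambda)=\big(\nabla_{x^\nu}\theta_\nu(x)+\nabla_{x^\nu}g^\nu(x)\lambda^\nu\big)_{\nu=1}^N .$$

We call $x$ a KKT point, with multiplier $\lambda$, if $L(x,\lambda)=0$ and $0\le\lambda\perp -g(x)\ge0$. KKT points are solutions.

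Given $x$, put $s=g(x)_+$ and $t_\nu=\|s^\nu\|/\rho_\nu$. Since $\|v_+\|=\max\{\lambda^Tv:\lambda\ge0,\ \|\lambda\|\le1\}$, the point $x$ is an equilibrium if and only if some $\lambda$ satisfies

$$L(x,\lambda)=0,\qquad 0\le\lambda\perp s-g(x)\ge0,\qquad \|\lambda^\nu\|\le\rho_\nu,\qquad s^\nu=t_\nu\lambda^\nu\quad\forall\nu. \tag{3}$$

In particular $\|\lambda^\nu\|=\rho_\nu$ whenever $t_\nu>0$. The feasible equilibria are the KKT points that have a multiplier with $\|\lambda^\nu\|\le\rho_\nu$ for all $\nu$.

For $q\in\mathbb R^n$, $\mu\in\mathbb R^m_+$ and $b\in\mathbb R^m$, let $G(q,\mu,b)$ be the GNEP in which player $\nu$ minimizes $\theta_\nu+(q^\nu)^Tx^\nu+(\mu^\nu)^Tg^\nu$ subject to $g^\nu\le b^\nu$. One may think of $\mu$ as a tax and of $b$ as a quota. If the gradients $\nabla_{x^\nu}g^\nu$ are constant, $\mu$ can be absorbed into $q$.

**Assumption 2.1.** Every problem $G(q,\mu,b)$ has at most one KKT point.

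Neither solvability nor uniqueness of the multipliers is required. The assumption is meant for player-specific constraints, since shared ones typically produce continua of solutions. It enters through the following observation.

**Lemma 1.** Let $\lambda,\lambda'\ge0$ and $L(x,\lambda)=L(x',\lambda')=-q$. Put $\mu=\min(\lambda,\lambda')$ and

$$I=\{j:(\lambda_j-\lambda_j')(g_j(x)-g_j(x'))<0\}.$$

Set $b_j=g_j(x)$ and $b'_j=g_j(x')$ for $j\in I$, and $b_j=b_j'=\max\{g_j(x),g_j(x')\}$ for $j\notin I$. Then $x$ is a KKT point of $G(q,\mu,b)$ and $x'$ is a KKT point of $G(q,\mu,b')$.

*Proof.* Use the multiplier $\lambda-\mu\ge0$ for $x$. Stationarity and $g(x)\le b$ are clear. If $\lambda_j>\mu_j$, then $\lambda_j>\lambda'_j$, so either $j\in I$ or $g_j(x)\ge g_j(x')$. In both cases $g_j(x)=b_j$. The argument for $x'$ is symmetric. △

Our first result needs a constraint qualification at one point only.

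**Theorem 1.** Let Assumption 2.1 hold, and let $\bar x$ be a solution of (1) such that each system $g^\nu(\cdot,\bar x^{-\nu})<0$ is consistent. Then there are $\bar\rho,\delta>0$ with the following property. If $\rho_\nu>\bar\rho$ for all $\nu$, then $\bar x$ is an equilibrium, and any other equilibrium $x$ satisfies $\|g^\nu(x)_+\|\ge\delta\rho_\nu$ for some $\nu$. In particular, a given bounded set contains no other equilibrium once all $\rho_\nu$ are large.

*Proof.* For $t\in\mathbb R^m_+$ define, on $\mathbb R^n\times\mathbb R^m$,

$$H_t(x,y)=\big(L(x,y_+),\ g(x)-\psi_t(y)\big),\qquad \psi_t(y)=t\circ y_+-(-y)_+ .$$

Suppose that $H_t(x,y)=H_t(x',y')$. The $j$th components of $y_+$ and $\psi_t(y)$ are both nondecreasing in $y_j$, so $(y_+-y'_+)\circ(g(x)-g(x'))\ge0$. Lemma 1 applies with $I=\emptyset$, and Assumption 2.1 gives $x=x'$. Hence $\psi_t(y)=\psi_t(y')$, and we have shown that

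$$H_t(x,y)=H_t(x',y')\ \Longrightarrow\ x=x'\ \text{ and }\ y_j=y_j'\text{ whenever }t_j>0. \tag{4}$$

The zeros of $H_0$ are the points $(\bar x,\lambda+g(\bar x))$, where $\lambda$ is a multiplier at $\bar x$. By Slater's condition they form a nonempty compact set. Enclose it in an open ball $\Omega$ of radius $\bar\rho$ about the origin. Let $3\eta>0$ be the minimum of $\|H_0\|$ on $\partial\Omega$, and choose $\delta>0$ with $\delta\bar\rho<\eta$.

For $t\in(0,\delta]^m$ we have $\|H_t-H_0\|<\eta$ on $\overline\Omega$, so the minimum of $\|H_t\|$ over $\overline\Omega$ is attained inside $\Omega$. By (4) the map $H_t$ is injective, hence open by invariance of domain, and so this minimum is zero. By compactness, $H_t$ has a zero in $\overline\Omega$ for every $t\in[0,\delta]^m$.

Let $\rho_\nu>\bar\rho$ for all $\nu$. Then $\bar x$ is an equilibrium by (3). Let $x$ be any equilibrium with $t_\nu<\delta$ for all $\nu$, and put $t_j=t_\nu$ for the constraints $j$ of player $\nu$. By (3), the point $(x,y)$ with $y=\lambda+g(x)-s$ is a zero of $H_t$, and $y_+=\lambda$. If some $t_\nu$ were positive, (4) applied to $(x,y)$ and to the zero in $\overline\Omega$ would give $\rho_\nu=\|\lambda^\nu\|\le\bar\rho$, a contradiction. Thus $t=0$, so $x$ is a KKT point and $x=\bar x$. △

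A quantitative form of uniqueness removes both Slater's condition and the restriction to bounded sets.

**Assumption 2.2.** There is $\kappa\ge1$ such that $\|g(x)-g(x')\|\le\kappa\|b-b'\|$ whenever $x$ and $x'$ are KKT points of $G(0,\mu,b)$ and $G(0,\mu,b')$ for some $\mu\ge0$.

**Theorem 2.** Let Assumptions 2.1 and 2.2 hold, and let $\bar x$ be a KKT point of (1) with multiplier $\bar\lambda$. If $\rho_\nu>\kappa\|\bar\lambda^\nu\|$ for all $\nu$, then $\bar x$ is the only equilibrium of (2).

*Proof.* By (3), $\bar x$ is an equilibrium. Let $(x,\lambda)$ satisfy (3), and apply Lemma 1 to $(x,\lambda)$ and $(\bar x,\bar\lambda)$.

Let $j\in I$ be a constraint of player $\nu$. If $\lambda_j>\bar\lambda_j$, then $g_j(x)=s_j\ge0\ge g_j(\bar x)$, contrary to $j\in I$. Hence $\lambda_j<\bar\lambda_j$, which forces $g_j(\bar x)=0<g_j(x)$. Therefore

$$0<b_j-b_j'=s_j=t_\nu\lambda_j\le t_\nu\bar\lambda_j .$$

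With $\varepsilon=\max_\nu\|\bar\lambda^\nu\|/\rho_\nu<1/\kappa$ we get $\|b-b'\|^2\le\sum_\nu t_\nu^2\|\bar\lambda^\nu\|^2\le\varepsilon^2\|s\|^2$. Since $g(\bar x)\le 0$,

$$\|s\|\le\|g(x)-g(\bar x)\|\le\kappa\varepsilon\|s\| .$$

Thus $s=0$, so $x$ is a KKT point and $x=\bar x$. △

*Example 1 (the factor $\kappa$ is sharp).* Two players choose scalars $x$ and $y$. The first minimizes $\frac12(x-1)^2$ subject to $x\le0$ and $cy\le0$, where $c>0$. The second minimizes $\frac12(y-x)^2$. Any KKT point of $G(q,\mu,b)$ has $x=\min(1-q_1-\mu_1,b_1)$ and $y=x-q_2$, so both assumptions hold with $\kappa=\sqrt{1+c^2}$. The solution $(0,0)$ has the multiplier $(1,0)$. For every $\rho_1<\kappa$, the point $x=y=1-\rho_1/\kappa$ is an infeasible equilibrium.

*Example 2 (uniqueness alone is not enough).* In Example 1 take $c=1$ and give the second player the cost $y^4/4-xy$. Assumption 2.1 still holds, and $(0,0)$ is a KKT point and the only least-violation point. For every $\rho_1$, however, the equation $y^3-1+\rho_1y^2/\sqrt{1+y^4}=0$ has a root in $(0,1)$, and $(y^3,y)$ is an infeasible equilibrium. So neither Slater's condition in Theorem 1 nor Assumption 2.2 in Theorem 2 can be dropped.

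This difficulty is due to the Euclidean norm, which charges little for a constraint that is violated much less than the others. With the $\ell_1$ norm every violated constraint has $\lambda_j=\rho_\nu$. If $\rho_\nu>\|\bar\lambda^\nu\|_\infty$ for all $\nu$, the set $I$ in the last proof is then empty, and Assumption 2.1 alone gives $x=\bar x$. A similar argument underlies the artificial problems of [15] for column sufficient matrices. For shared constraints the roles are reversed: there the $\ell_1$ penalty can fail where the Euclidean one succeeds [1, Example 4].

We shall use Hoffman's bound [12]: for each matrix $E$ there is $H$ such that the distance from any $x$ to a nonempty set $\{x':Ex'\le f\}$ is at most $H\|(Ex-f)_+\|$.

*Example 3 (weak coupling).* Let $g(x)=Bx+c(x)$, where $B$ is block diagonal, $c^\nu$ does not depend on $x^\nu$, and $c$ is $\ell$-Lipschitz. Let $F=L(\cdot,0)$ be $\alpha$-strongly monotone and $\beta$-Lipschitz. Let $H$ be a Hoffman constant for all matrices obtained from $B$ by deleting rows or changing their signs. If $\ell H\beta<\alpha$, then both assumptions hold. This resembles the contraction condition of [16], but allows empty feasible sets.

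To see this, let $x,x'$ be KKT points for $(q,\mu,b)$ and $(q,\mu,b')$. Put $d=x-x'$, $z=\lambda-\lambda'$ and $e=b-b'-c(x)+c(x')$. Complementarity gives $z\circ(Bd-e)\ge0$, so there is $d'$ with $z\circ Bd'\ge0$ and $\|d-d'\|\le H\|e\|$. Then $(F(x)-F(x'))^Td'=-z^TBd'\le0$. Hence $\alpha\|d\|^2\le(F(x)-F(x'))^T(d-d')\le\beta H\|d\|\|e\|$, and $(\alpha-\ell H\beta)\|d\|\le\beta H\|b-b'\|$.

## 3 The linear-quadratic case

From now on the costs are quadratic and the constraints are affine:

$$\big(\nabla_{x^\nu}\theta_\nu(x)\big)_\nu=Mx+q,\qquad l\le Ax\le u .$$

Each of the $m$ rows of $A$ belongs to one player. The matrix $B$ is obtained from $A$ by keeping, in each row, only the entries that multiply the variables of its owner, and setting the others to zero. We fix $M$ and $A$ and call $(q,l,u)$ an *instance*. Here $l\le u$, and both $l_j=-\infty$ and $u_j=+\infty$ are allowed. Each finite bound gives one component of $g$.

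Let $Z=[l,u]$, with projector $\Pi$ and normal cones $\mathcal N(v)$. We now use the signed violation $s(x)=Ax-\Pi(Ax)$, for which $\|s^\nu(x)\|=\|g^\nu(x)_+\|$, and signed multipliers. Since $Z$ is a box,

$$\lambda\in\mathcal N(v),\ \lambda'\in\mathcal N(v')\ \Longrightarrow\ (\lambda-\lambda')\circ(v-v')\ge0. \tag{5}$$

The solutions are the points with $Ax\in Z$ and $Mx+q+B^T\lambda=0$ for some $\lambda\in\mathcal N(Ax)$. The equilibrium conditions (3) become

$$Mx+q+B^T\lambda=0,\qquad\lambda\in\mathcal N(Ax-s),\qquad\|\lambda^\nu\|\le\rho_\nu,\qquad s^\nu=t_\nu\lambda^\nu, \tag{6}$$

with $s=s(x)$ and $t_\nu=\|s^\nu\|/\rho_\nu$.

For nonsingular $M$ put $Q=AM^{-1}B^T$. Call $J\subseteq\{1,\dots,m\}$ *independent* if the rows of $B_J$ are linearly independent. The empty set is independent, with $\det Q_{\emptyset\emptyset}=1$.

**Assumption 3.1.** $M$ is nonsingular, and $\det Q_{JJ}>0$ for every independent set $J$.

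Under this assumption we let $\kappa$ be the largest of $1$ and the spectral norms $\|Q_{\bullet J}Q_{JJ}^{-1}\|$ over the nonempty independent sets $J$, where $Q_{\bullet J}$ consists of the columns of $Q$ indexed by $J$.

**Lemma 2.** Let Assumption 3.1 hold. There is $\gamma$, depending only on $M$ and $A$, such that

$$Md+B^Tz=p,\qquad z\circ(Ad-e)\ge0$$

implies $\|d\|\le\gamma(\|p\|+\|e\|)$. If $p=0$, then also $\|Ad\|\le\kappa\|e\|$.

*Proof.* Replacing $e$ by $e-\eta z$ and letting $\eta\downarrow0$ at the end, we may assume that $(Ad-e)_j\ne0$ whenever $z_j\neq0$. Then there are numbers $D_j\ge0$ such that $(d,z)$ solves the square linear system

$$Md+B^Tz=p,\qquad z_j-D_jA_jd=-D_je_j\quad(j=1,\dots,m). \tag{7}$$

For $J\subseteq\{1,\dots,m\}$ consider also the system

$$Md+B^Tz=p,\qquad -A_jd=-e_j\ \ (j\in J),\qquad z_j=0\ \ (j\notin J),$$

with the equations in the same order, and call it $S_J$. Its determinant is $\det M\det Q_{JJ}$.

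A determinant is linear in each row. Hence the determinant of (7), and each Cramer numerator for a component of $d$, is the sum over $J$ of $D^J=\prod_{j\in J}D_j$ times the corresponding determinant for $S_J$. If $J$ is not independent, the columns of $S_J$ belonging to $z_j$, $j\in J$, are linearly dependent, and all these determinants for $S_J$ vanish. If $J$ is independent, $S_J$ has a unique solution, whose first part we denote by $d_J$. Therefore

$$d=\frac{\sum_J D^J\det Q_{JJ}\ d_J}{\sum_J D^J\det Q_{JJ}},$$

where the sums run over independent sets and the denominator is at least $1$.

So $d$ is a convex combination of the finitely many vectors $d_J$, each of which is linear in $(p,e)$. This gives the first bound. If $p=0$, then $d_\emptyset=0$ and $Ad_J=Q_{\bullet J}Q_{JJ}^{-1}e_J$ for $J\neq\emptyset$, which gives the second. △

**Theorem 3.** Let $M$ be nonsingular. The following statements are equivalent.

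(a) Every solvable instance admits at least one exact $\rho$.

(b) No instance has more than one solution.

(c) $\det Q_{JJ}>0$ for every independent set $J$.

When they hold, and an instance has a solution with multiplier $\bar\lambda$, every $\rho$ with $\rho_\nu>\kappa\|\bar\lambda^\nu\|$ for all $\nu$ is exact.

*Proof.* Assume (c). By (5), the differences $d$ and $z$ of two solutions and of their multipliers satisfy the hypotheses of Lemma 2 with $p=0$ and $e=0$. So $d=0$, and (b) holds.

Next let $\bar x$ be a solution with multiplier $\bar\lambda$, and suppose that $\varepsilon=\max_\nu\|\bar\lambda^\nu\|/\rho_\nu<1/\kappa$. Then $\bar x$ is an equilibrium. Let $(x,\lambda)$ satisfy (6), and put $d=x-\bar x$ and $z=\lambda-\bar\lambda$. Then $Md+B^Tz=0$ and, by (5), $z\circ(Ad-s)\ge0$.

Set $e_j=s_j$ if $z_js_j<0$, and $e_j=0$ otherwise. Then $z\circ(Ad-e)\ge0$. If $z_js_j<0$ for a row $j$ of player $\nu$, then $\lambda_j(\lambda_j-\bar\lambda_j)<0$, and so $|e_j|=t_\nu|\lambda_j|\le t_\nu|\bar\lambda_j|$. Hence $\|e\|\le\varepsilon\|s\|$. Since $A\bar x\in Z$, Lemma 2 yields

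$$\|s\|\le\|Ad\|\le\kappa\varepsilon\|s\|.$$

Thus $s=0$ and $x=\bar x$. This proves (a) and the last assertion.

Now suppose that (c) fails, and let $J$ be an inclusion-minimal independent set with $\det Q_{JJ}\le0$. For $w\in\mathbb R^J$ put $x(w)=-M^{-1}B_J^Tw$, so that $A_Jx(w)=-Q_{JJ}w$. Consider the instance with $q=0$, with $l_j=u_j=0$ for $j\in J$, and with all other bounds infinite. Its solutions are the points $x(w)$ with $Q_{JJ}w=0$, so it is solvable.

If $\det Q_{JJ}=0$, the solutions contain a line, because $J$ is independent. On the other hand, (6) and the nonsingularity of $M$ show that the equilibria form a bounded set for each $\rho$. So (a) and (b) both fail.

If $\det Q_{JJ}<0$, fix any $\rho$. Let $K=\{w\in\mathbb R^J:\|w^\nu\|\le\rho_\nu\ \forall\nu\}$, with projector $\Pi_K$, and set

$$\Phi(w)=w-\Pi_K(w-Q_{JJ}w).$$

Since $\Pi_K$ is bounded, $\Phi$ has degree $1$ on a large ball (see [10, Section 2.1] for degree theory). Near the origin $\Phi(w)=Q_{JJ}w$, so the origin is an isolated zero of index $-1$. Hence $\Phi$ has a zero $w\ne0$.

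The equation $\Phi(w)=0$ says that $w\in K$ and that $A_Jx(w)=-Q_{JJ}w\neq0$ is normal to $K$ at $w$. Thus, for each $\nu$, either $s^\nu(x(w))=0$, or $w^\nu$ has norm $\rho_\nu$ and the direction of this vector. So $x(w)$ satisfies (6), with $\lambda$ equal to $w$ on $J$ and zero elsewhere. It is an infeasible equilibrium. As $\rho$ was arbitrary, (a) fails.

It remains to refute (b) in this case. Pick $j\in J$ and put $J'=J\setminus\{j\}$. By minimality, $\det Q_{J'J'}>0$. Choose $w$ with $w_j=1$ and $(Q_{JJ}w)_{J'}=0$. Then

$$A_jx(w)=-\det Q_{JJ}/\det Q_{J'J'}>0.$$

Change the bounds of row $j$ to $l_j=-\infty$ and $u_j=A_jx(w)$. In the new instance both $0$ and $x(w)$ are solutions. △

Theorem 3 is a dichotomy. Either all large parameters are exact for every solvable instance, or there is a solvable instance for which no parameters at all are exact. The quantification over instances matters: the instance used above when $\det Q_{JJ}<0$ has exactly one solution. Also, the infeasible equilibria constructed there grow with $\rho$, so the necessity of (b) concerns the unconstrained game (2). Bounded sets are treated in Theorem 4.

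*Example 4 (power control with caps).* Player $\nu$ chooses a scalar $x_\nu$ to minimize $\frac12x_\nu^2$ subject to $x_\nu-(Gx)_\nu\ge b_\nu$ and $0\le x_\nu\le c_\nu$. The matrix $G\ge0$ has zero diagonal. An independent set contains at most one row of each player, and the nonempty ones give, as values of $\det Q_{JJ}$, the principal minors of $\mathrm{Id}-G$ and the number $1$. So (c) holds precisely when the spectral radius of $G$ is less than $1$ [5].

Take $N=2$, $G_{12}=G_{21}=\frac12$, $b=(\frac14,\frac14)$ and $c=(1,4)$. The solution is $(\frac12,\frac12)$, and all large $\rho$ are exact. Yet at $(\frac{13}8,4)$ the first player has no feasible strategy, and neither player can reduce the violation. The conditions recalled in the Introduction therefore fail on any region containing this point.

## 4 Unsolvable problems and updating of the penalty parameter

We stay with linear-quadratic games, but for the moment $M$ and $A$ are unrestricted. Consider the system

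$$Mx+q+B^T\lambda=p,\qquad Ax-v-r=e,\qquad v\in Z,\qquad \lambda,r\in\mathcal N(v),\qquad B^Tr=0. \tag{8}$$

A point $x$ is a least-violation point if and only if (8) can be solved for $(v,r,\lambda)$ with $p=0$ and $e=0$.

Indeed, with $e=0$ the conditions $v\in Z$ and $r\in\mathcal N(v)$ mean that $r=s(x)$. The equation $B^Ts(x)=0$ says that each $x^\nu$ minimizes the smooth convex function $\|s^\nu(\cdot,x^{-\nu})\|^2$. All minimizers have the same violation vector $r^\nu$, because a convex set has at most one element of least norm. They therefore form the polyhedron obtained by shifting the bounds of player $\nu$ by $r^\nu$. The remaining conditions in (8) are the KKT conditions on this polyhedron.

To cover approximate equilibria as well, let $y$ be the unique minimizer of

$$(Mx+q)^Ty+\sum_\nu\rho_\nu\|s^\nu(y^\nu,x^{-\nu})\|+\tfrac12\|y-x\|^2,$$

and put $R_\rho(x)=\|x-y\|$. This residual is continuous in $x$ and vanishes exactly at the equilibria. Write $p=x-y$, $v=\Pi(Ax-Bp)$ and $\sigma=Ax-Bp-v$. The optimality conditions for $y$ provide $\lambda$ with

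$$Mx+q+B^T\lambda=p,\qquad\lambda\in\mathcal N(v),\qquad\sigma^\nu=\frac{\|\sigma^\nu\|}{\rho_\nu}\lambda^\nu. \tag{9}$$

With $\rho_*=\min_\nu\rho_\nu$, we consider the points that satisfy

$$\rho_*R_\rho(x)\le\|s(x)\|. \tag{10}$$

Every equilibrium is such a point.

**Theorem 4.** For every linear-quadratic instance and every bounded set $X$ there are $\bar\rho$ and $C$ with the following property. If $\rho_*\ge\bar\rho$ and $x\in X$ satisfies (10), then there is a least-violation point $\hat x$ with

$$\|x-\hat x\|\le C\|s(x)\|/\rho_*,$$

and $\hat x$ is infeasible if $x$ is. In particular, if the instance has no infeasible least-violation point, every equilibrium in $X$ is a solution for $\rho_*\ge\bar\rho$.

*Proof.* Let $\rho_*\ge1$. The constants below depend only on the instance and on $X$. By (10), $\|p\|\le\|s(x)\|/\rho_*$. Hence $\|\sigma\|\le(1+\|B\|)\|s(x)\|$, and $B^T\lambda$ is bounded by (9). Since $B$ is block diagonal, (9) also gives

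$$\|B^T\sigma\|\le\|\sigma\|\,\|B^T\lambda\|/\rho_*\le C_1\|s(x)\|/\rho_* .$$

We have $\sigma\in\mathcal N(v)$, and there are only finitely many such cones. By Hoffman's bound there is $r\in\mathcal N(v)$ with $B^Tr=0$ and $\|\sigma-r\|\le C_2\|B^T\sigma\|$. So (8) holds with $e=\sigma-r+Bp$, and

$$\|p\|+\|e\|\le C_3\|s(x)\|/\rho_* .$$

We now argue as in Robinson [19]. The triples $(x,p,e)$ for which (8) is solvable form a finite union of polyhedra. If one of these contains no point of the form $(\hat x,0,0)$, its projection on the variables $(p,e)$ is a closed set that misses the origin. It then cannot contain our triple once $\rho_*$ is large. In any other polyhedron, Hoffman's bound gives a point $(\hat x,0,0)$ with $\|x-\hat x\|\le C_4(\|p\|+\|e\|)$. This proves the estimate.

Finally,

$$\|s(\hat x)\|\ge\|s(x)\|-\|A\|\|x-\hat x\|\ge\tfrac12\|s(x)\|$$

for large $\rho_*$. △

Example 2 shows that Theorem 4 fails for nonquadratic costs. Under Assumption 3.1, the bounded set is not needed and the least-violation point is unique.

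**Theorem 5.** Let Assumption 3.1 hold. Every instance has exactly one least-violation point $x^*$, and it is solvable if and only if $x^*$ is feasible. The game (2) has an equilibrium for every $\rho$. Moreover, there are $\bar\rho$ and $C$, depending on the instance, such that for $\rho_*\ge\bar\rho$ every $x\in\mathbb R^n$ satisfying (10) obeys

$$\|x-x^*\|\le C\|s(x^*)\|/\rho_* . \tag{11}$$

*Proof.* Let $(x,v,r,\lambda)$ and $(x',v',r',\lambda')$ solve (8) with $p=0$ and $e=0$. Put $d=x-x'$ and $z=\lambda-\lambda'+\tau(r-r')$, with $\tau>0$ so large that $z\circ(r-r')\ge0$. Since $\lambda+\tau r\in\mathcal N(v)$ and $\lambda'+\tau r'\in\mathcal N(v')$, (5) gives $z\circ(v-v')\ge0$. Adding the two inequalities, $z\circ Ad\ge0$. Also $Md+B^Tz=0$, so $d=0$ by Lemma 2. Hence there is at most one least-violation point.

For the existence of equilibria, let $Z^\nu$ be the box of player $\nu$ and put $x(\lambda)=-M^{-1}(q+B^T\lambda)$. The map

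$$\lambda\mapsto\prod_\nu\rho_\nu\,\partial\operatorname{dist}(\cdot,Z^\nu)\big((Ax(\lambda))^\nu\big)$$

is upper semicontinuous. Its values are nonempty compact convex subsets of the product of the balls of radii $\rho_\nu$. By Kakutani's theorem it has a fixed point $\lambda$, and $x(\lambda)$ satisfies (6).

Next let $x$ satisfy (10), and fix $v^0\in Z$. By (9) and (5),

$$\lambda\circ(Ax-Bp-v^0)=\lambda\circ\sigma+\lambda\circ(v-v^0)\ge0 .$$

Lemma 2 gives $\|x\|\le\gamma(\|p-q\|+\|v^0+Bp\|)$, while (10) gives $\|p\|\le(\|A\|\|x\|+\|v^0\|)/\rho_*$. So, for large $\rho_*$, all points satisfying (10) lie in one bounded set $X$ that does not depend on $\rho$.

Theorem 4, applied to an equilibrium, now shows that a least-violation point $x^*$ exists. The claim on solvability follows, because the solutions are the feasible least-violation points. For every $x$ satisfying (10), Theorem 4 also gives

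$$\|x-x^*\|\le C'\|s(x)\|/\rho_*\le C'\big(\|s(x^*)\|+\|A\|\|x-x^*\|\big)/\rho_* .$$

This yields (11) once $\rho_*\ge2C'\|A\|$. △

Thus the penalized equilibria always converge as $\rho_*\to\infty$. An infeasible limit proves that the instance has no solution, and the limit can be verified through (8).

The updating test of [11] compares a player's cost gradient with the gradient of that player's violation, and it is not suited to these problems. In Example 1 the latter gradient vanishes at the points $x<0<y$, which come arbitrarily close to the solution, and there the test rejects every value of the parameter. Inequality (10) provides a replacement. We use one parameter $\rho$ for all players and, following [11], leave the method $\mathcal A_\rho$ for (2) unspecified.

**Assumption 4.1.** For every fixed $\rho$ and every starting point, the sequence obtained by iterating $\mathcal A_\rho$ has a limit point, and all its limit points are equilibria of (2).

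**Algorithm 1.**

**Data:** $x^0\in\mathbb R^n$ and $\rho>0$. Set $k=0$.

**Step 1:** If $x^k$ solves (1), stop.

**Step 2:** If $\rho R_\rho(x^k)<\|s(x^k)\|$, replace $\rho$ by $2\rho$.

**Step 3:** Set $x^{k+1}=\mathcal A_\rho[x^k]$, increase $k$ by one, and return to Step 1.

**Corollary 1.** Let Assumptions 3.1 and 4.1 hold, and suppose that Algorithm 1 does not stop. If the instance is solvable, $\rho$ is doubled finitely many times and the solution is the only limit point of $\{x^k\}$. If it is not solvable, $\rho$ is doubled infinitely often, and the iterates at which this happens converge to $x^*$ with error $O(1/\rho)$.

*Proof.* If $\rho$ is eventually constant, the sequence has a limit point, and every limit point is an equilibrium. Moreover $\|s(x^k)\|\le\rho R_\rho(x^k)$ for large $k$, so by continuity every limit point is feasible and hence a solution. An unsolvable instance therefore causes infinitely many doublings, and (11) applies to the iterates at which they occur.

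If the instance is solvable, then $s(x^*)=0$. A doubling at some $\rho\ge\bar\rho$ would give $x^k=x^*$ by (11), contradicting the strict inequality in Step 2. △

## 5 Conclusions

Whether the Euclidean penalization of a GNEP is exact depends on the costs as well as on the constraints, and empty feasible sets are not in themselves an obstacle. For linear-quadratic families with a nonsingular cost matrix, exactness for all solvable instances is equivalent to uniqueness for all instances. In these families the method behaves as it does for a convex program: it finds the solution at a finite value of the parameter, or it converges to a certificate that no solution exists.

For nonlinear problems we obtained sufficient conditions only, with examples showing that uniqueness alone is not enough and that the threshold of Theorem 2 is sharp. We have not characterized exactness when $M$ is singular or when some constraints are left unpenalized. Corollary 1 also presupposes a method for the penalized game, and it would be useful to design one that exploits Assumption 3.1.

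## References

1. Q. Ba and J.-S. Pang. Exact penalization of generalized Nash equilibrium problems. *Operations Research* 70 (2022) 1448–1464. arXiv:1811.10674.
2. A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139 (1990) 165–170.
3. J.V. Burke. Calmness and exact penalization. *SIAM Journal on Control and Optimization* 29 (1991) 493–497.
4. A. Chiche and J.Ch. Gilbert. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *Journal of Convex Analysis* 23 (2016) 425–459.
5. R.W. Cottle, J.-S. Pang and R.E. Stone. *The Linear Complementarity Problem*, Academic Press (Boston 1992).
6. A. Dreves, F. Facchinei, C. Kanzow and S. Sagratella. On the solution of the KKT conditions of generalized Nash equilibrium problems. *SIAM Journal on Optimization* 21 (2011) 1082–1108.
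7. F. Facchinei and C. Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM Journal on Control and Optimization* 37 (1999) 1150–1161.
8. F. Facchinei and C. Kanzow. Penalty methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization* 20 (2010) 2228–2253.
9. F. Facchinei and L. Lampariello. Partial penalization for the solution of generalized Nash equilibrium problems. *Journal of Global Optimization* 50 (2011) 39–57.
10. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (New York 2003).
11. F. Facchinei and J.-S. Pang. Exact penalty functions for generalized Nash problems. In G. Di Pillo and M. Roma, editors, *Large-Scale Nonlinear Optimization*, 115–126, Springer (New York 2006).
12. A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.
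13. A.W. Ingleton. A problem in linear inequalities. *Proceedings of the London Mathematical Society* 16 (1966) 519–536.
14. C. Kanzow and D. Steck. Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization* 26 (2016) 2034–2058.
15. M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer (Berlin 1991).
16. Yu. Nesterov and L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. *Discrete and Continuous Dynamical Systems* 31 (2011) 1383–1396.
17. G. Ravindran and M.S. Gowda. Regularization of $P_0$-functions in box variational inequality problems. *SIAM Journal on Optimization* 11 (2000) 748–760.
18. A. Reulke, M. Touati and R. El-Azouzi. Equilibrium and infeasibility: a new solution concept for games. arXiv:2606.25707 (2026).
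19. S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study* 14 (1981) 206–214.
20. L. Tang and L. Zhang. Stability of Lagrangian generalized Nash equilibriums. arXiv:2605.07173 (2026).
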